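# Optimal-Order Residual Bounds for Alternating Proximal Minimization with Any Number of Convex Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper analyzes alternating proximal minimization for $m\ge2$ closed convex functions on a Hilbert space. The functions are visited cyclically, with a fixed penalty parameter and exact subproblem solutions. For $m=2$, Chen, Hager, Huang, Phan, Ye, and Yin proved that the error contracts by a factor $q$ determined by strong convexity, an estimate that gives no rate when $q=1$. Assuming that the iteration has a fixed point $u^*$, we prove for every $m\ge 2$ and every $q\in(0,1]$ that
$$\|u^k-u^{k-1}\|\le\Big(1-q+\frac{2m}{k}\Big)q^{k-1}\|u^0-u^*\|.$$
For $k\ge m$ this is optimal in $m$, $k$, and $q$ up to an absolute constant. In particular, the residual is $O(m/k)$ without strong convexity. For three or more general convex terms, the best earlier rate known to us is $o(k^{-1/2})$. Under an error bound with constant $\kappa$, the iteration count drops from $O(m\kappa^2\log(1/\epsilon))$ to $O(m\kappa\log(1/\epsilon))$. We also obtain an $O(k^{-1/2})$ residual bound for cyclic projections onto nonempty closed convex sets when no fixed point exists.

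**Key words.** alternating proximal minimization, cyclic projections, convergence rate, image reconstruction

**AMS subject classifications.** 90C25, 47H09, 65K05

## 1. Introduction.

Image reconstruction in partially parallel magnetic resonance imaging (PPI) leads to problems such as
$$\min_{u\in\mathbb C^N}\ \|u\|_{TV}+\mu\|\Psi u\|_1+\lambda\|Au-f\|^2. \tag{1}$$
Here $\|\cdot\|_{TV}$ is the total variation seminorm, $\Psi$ is an orthogonal wavelet transform, $A$ models the undersampled acquisition, $f$ is the data, $\mu\ge0$, and $\lambda>0$. Each term is much easier to handle than the sum. The general form of (1) is
$$\min_u\ F(u)=J_1(u)+\cdots+J_m(u), \tag{2}$$
where the $J_i$ are convex.

Chen et al. [15] treat the case $m=2$ by minimizing $J_1(v)+J_2(u)+\alpha\|v-u\|^2$ alternately over $v$ and $u$. Suppose that $(u^*,v^*)$ minimizes this function and that $J_2$ is differentiable and convex with strong convexity modulus $\sigma\ge0$. Their main theorem [15, Thm. 4.1] states that
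$$\|u^{k+1}-u^*\|\le\frac{2\alpha}{2\alpha+\sigma}\,\|u^k-u^*\|, \tag{3}$$
with the same estimate for $v^k$. For the data term in (1), we have $\sigma=0$ whenever $A$ has a nontrivial null space. In that case [15, Thm. 4.4] shows that the error decreases strictly until the iterates become stationary, but it supplies no rate. Moreover, (1) has three terms when $\mu>0$.

We address both limitations. The algorithm applies the proximal maps of $J_1,\dots,J_m$ in turn, and $q$ denotes the product of the $m$ factors of the form (3). If the iteration has a fixed point $u^*$, then Theorem 4.1 gives
$$\|u^k-u^{k-1}\|\le\Big(1-q+\frac{2m}{k}\Big)q^{k-1}\|u^0-u^*\|. \tag{4}$$
The constants do not depend on the dimension, and no smoothness is required. By comparison, contraction alone gives the coefficient $1+q$ in place of $1-q+2m/k$. Theorem 5.1 shows that the smaller of these two bounds is within a factor 80 of the worst case for every $m$, $k$, and $q$.

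The contraction factor in (3) cannot be reduced, and its extension to $m$ terms is routine. The order $1/k$ is also known for $m=2$. Our main contribution is the case $m\ge3$, where the method is no longer block minimization of a penalized objective. The bound (4) concerns the residual, which is the quantity monitored by the stopping test in [15]. When $q=1$, no uniform rate for $\|u^k-u^*\|$ is possible without a further assumption. Corollary 4.4 gives a linear rate under an error bound.

Section 2 reviews earlier rates. Section 3 states the algorithm and reduces it to a normal form. Section 4 proves the upper bounds, and section 5 gives matching examples.

*Notation.* $\mathcal H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The space $\mathbb C^N$ carries the real part of its usual inner product, and $y^{\mathsf T}$ is the conjugate transpose of $y$. The subdifferential of $J$ is $\partial J$. Throughout, $m\ge2$.

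## 2. Related work.

With two terms, the algorithm goes back to Acker and Prestel [1]. It coincides with the proximal gradient method applied to one term and the Moreau envelope of the other. Objective values converge at the rate $O(1/k)$ [7], the residual is $o(1/k)$ [17], and sharp constants appear in [28]. Linear rates without strong convexity follow from growth conditions [10, 19]; see [8] for recent nonconvex results. All of these arguments use an objective function that decreases at each iteration.

For $m\ge3$, the algorithm is the incremental proximal method [9], and it includes cyclic projections onto convex sets. Baillon, Combettes, and Cominetti [3] proved that the limit cycles of three or more projections are not characterized as minimizers of any universal function. The usual analysis therefore uses only the fact that a composition of proximal maps is averaged [6]. When a fixed point $u^*$ exists, this gives
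$$\|u^k-u^{k-1}\|\le\sqrt{m/k}\;\|u^0-u^*\|\quad\text{and}\quad\|u^k-u^{k-1}\|=o(k^{-1/2}) \tag{5}$$
(see [17]). Averagedness alone cannot give a better exponent, since $1/2$ is sharp for the resolvent of a monotone operator [21]. Halpern's anchoring achieves $O(1/k)$ for any nonexpansive map with a fixed point [23], but it changes the algorithm. Under an error bound with constant $\kappa$, the averaged-operator argument gives the contraction factor $(1-1/(m\kappa^2))^{1/2}$; see, for example, [24].

The closest earlier results concern projections onto *linear subspaces*. The numerical range of a product of such projections lies in a sector with vertex 1, and this yields a residual of order $1/k$ [2, 16, 18]. Reich and Zalas [26] deduced rates for the distances to the subspaces. Swartworth et al. [27] described the numerical ranges and obtained bounds with explicit dependence on $m$. These proofs rely on the functional calculus of a linear operator. For three or more general convex sets with a common point, Evron et al. [20] bound the squared distances at the last iterate by $O(k^{-1/2})$. Corollary 4.6 improves this to $O(1/k)$.

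Bauschke [4] proved that the residual of cyclic projections tends to zero even without a fixed point, and Kohlenbach [22] extracted a polynomial rate from that proof. Last-iterate objective bounds for incremental proximal methods, with logarithmic factors, are given in [14].

Our proof borrows two ideas. Translating an inconsistent problem by its gap vectors is classical for projections [5]. The weights in Lemma 4.3 follow the smoothing estimate for subgradient flows [11] and its discrete counterpart [12]. The new ingredient is Lemma 4.2, which plays the role of the sector condition for nonlinear maps.

## 3. The cyclic algorithm.

### 3.1. The iteration and its cycles.

Let $J_1,\dots,J_m:\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous, and convex. Fix $\alpha>0$ and $u^0\in\mathcal H$.

**Algorithm 1.** For $k=1,2,\dots$, set $v_0^k=u^{k-1}$, compute
$$v_i^k=\arg\min_{v\in\mathcal H}\ J_i(v)+\alpha\|v-v_{i-1}^k\|^2,\qquad i=1,\dots,m, \tag{6}$$
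and set $u^k=v_m^k$.

For $m=2$ this is iteration (17) of [15]. The minimizer in (6) is characterized by
$$2\alpha(v_{i-1}^k-v_i^k)\in\partial J_i(v_i^k). \tag{7}$$

Let $\mathcal F$ be the set of fixed points of the nonexpansive map $u^{k-1}\mapsto u^k$. Each $u^*\in\mathcal F$ generates a *cycle* $u^*=v_0^*,v_1^*,\dots,v_m^*=u^*$ satisfying (7). For $m=2$, the cycles are the minimizers of the penalized problem of [15]. As in [15], fixed points need not solve (2). Corollary 4.7 bounds the resulting error in $F$ when all terms but the last are Lipschitz.

Choose $\sigma_i\ge0$ such that $J_i-\frac{\sigma_i}{2}\|\cdot\|^2$ is convex. The choice $\sigma_i=0$ is always allowed. Define
$$q_0=1,\qquad q_i=\prod_{j=1}^i\frac{2\alpha}{2\alpha+\sigma_j},\qquad q=q_m. \tag{8}$$

### 3.2. A normal form.

A *normalized run with factor* $q\in(0,1]$ consists of nonnegative proper convex functions $\psi_1,\dots,\psi_m$ and points $x_i^k$, for $0\le i\le m$ and $k\ge1$, such that
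$$g_i^k:=x_{i-1}^k-x_i^k\in\partial\psi_i(x_i^k)\quad(1\le i\le m),\qquad x_0^{k+1}=q\,x_m^k. \tag{9}$$
To such a run we attach the nonnegative numbers
$$\begin{aligned}
r_k&=q^{-k}\|x_0^{k+1}\|, & a_k&=q^{1-k}\|x_0^k-x_0^{k+1}\|,\\
G_k&=q^{2-2k}\sum_{i=1}^m\|g_i^k\|^2,\qquad & \Phi_k&=q^{2-2k}\sum_{i=1}^m\psi_i(x_i^k).
\end{aligned} \tag{10}$$
Here $r_k$ is defined for $k\ge0$ and the other quantities for $k\ge1$. The number $\Phi_k$ is finite because $\psi_i$ has a subgradient at $x_i^k$.

**Lemma 3.1.** *If $u^*\in\mathcal F$, then $x_i^k=(v_i^k-v_i^*)/q_i$ defines a normalized run with the factor $q$ of (8). For this run, $x_0^{k+1}=u^k-u^*$ and*
$$G_k+2\Phi_k\le r_{k-1}^2-r_k^2,\qquad k\ge1. \tag{11}$$

*Proof.* Let $p_i=2\alpha(v_{i-1}^*-v_i^*)$, which belongs to $\partial J_i(v_i^*)$, and define
$$B_i(y)=J_i(v_i^*+y)-J_i(v_i^*)-\langle p_i,y\rangle-\frac{\sigma_i}{2}\|y\|^2.$$
This function is convex, and $\partial B_i(y)=\partial J_i(v_i^*+y)-p_i-\sigma_iy$. Since $B_i(0)=0$ and $0\in\partial B_i(0)$, we have $B_i\ge0$.

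By (7) and the identity $(2\alpha+\sigma_i)q_i=2\alpha q_{i-1}$,
$$2\alpha q_{i-1}(x_{i-1}^k-x_i^k)=2\alpha(v_{i-1}^k-v_i^k)-p_i-\sigma_i(v_i^k-v_i^*)\in\partial B_i(q_ix_i^k).$$
Hence the inclusion in (9) holds with $\psi_i(x)=B_i(q_ix)/(2\alpha q_{i-1}q_i)$. Also, $x_0^{k+1}=u^k-u^*=qx_m^k$.

Since $\psi_i(0)=0$, the subgradient inequality gives $\langle g_i^k,x_i^k\rangle\ge\psi_i(x_i^k)$. Therefore
$$\|x_{i-1}^k\|^2-\|x_i^k\|^2=\|g_i^k\|^2+2\langle g_i^k,x_i^k\rangle\ge\|g_i^k\|^2+2\psi_i(x_i^k).$$
Summing over $i$ and using $\|x_0^k\|=q^{k-1}r_{k-1}$ and $\|x_m^k\|=q^{k-1}r_k$ gives (11). ∎

## 4. Convergence analysis.

In this section, $u^k$ is generated by Algorithm 1 under the assumptions of section 3.1.

**Theorem 4.1.** *Suppose that $u^*\in\mathcal F$, let $R=\|u^0-u^*\|$, and let $q$ be given by (8). Then for each $k\ge1$,*
$$\|u^k-u^*\|\le q\,\|u^{k-1}-u^*\|, \tag{12}$$
$$\|u^k-u^{k-1}\|\le\Big(1-q+\frac{2m}{k}\Big)q^{k-1}R, \tag{13}$$
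$$\|u^k-u^*\|^2+\frac{k(k+1)}{m^2}\,\|u^k-u^{k-1}\|^2\le R^2. \tag{14}$$
*Moreover, $k\|u^k-u^{k-1}\|\to0$.*

For $m=2$ and $\sigma_1=0$, inequality (12) is (3), while (14) quantifies the strict decrease in [15, Thm. 4.4]. The theorem also applies to each intermediate sequence $(v_i^k)_{k\ge1}$, which is generated by a cyclic shift of the same maps.

The proof rests on two lemmas. Although $\Phi_k$ need not decrease, the first lemma shows that its failure to do so is controlled by two quantities with telescoping bounds.

**Lemma 4.2.** *For every normalized run and every $k\ge1$, we have $a_{k+1}\le a_k$ and*
$$a_{k+1}\big(a_{k+1}-(1-q)r_k\big)\le\Phi_k-q^2\Phi_{k+1}+\sqrt{\tfrac{m(m-1)}{2}\,G_{k+1}\,(a_k^2-a_{k+1}^2)}. \tag{15}$$

*Proof.* Fix $k$ and set
$$d_i=x_i^k-x_i^{k+1},\qquad e_i=d_{i-1}-d_i=g_i^k-g_i^{k+1},\qquad \Delta=x_0^{k+1}-x_0^{k+2}.$$
By (9), $d_m=\Delta/q$. Thus $\|d_0\|=q^{k-1}a_k$ and $\|d_m\|=q^{k-1}a_{k+1}$.

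The monotonicity of $\partial\psi_i$ gives $\langle e_i,d_i\rangle\ge0$, so that $\|d_{i-1}\|^2\ge\|d_i\|^2+\|e_i\|^2$. Summing over $i$ yields
$$\sum_{i=1}^m\|e_i\|^2\le q^{2k-2}(a_k^2-a_{k+1}^2). \tag{16}$$
In particular, $a_{k+1}\le a_k$.

Next, the subgradient inequality at $x_i^{k+1}$ gives $\psi_i(x_i^k)-\psi_i(x_i^{k+1})\ge\langle g_i^{k+1},d_i\rangle$. We substitute $d_i=d_m+\sum_{j>i}e_j$ and sum over $i$ to obtain
$$q^{2k-2}(\Phi_k-q^2\Phi_{k+1})\ge\Big\langle\sum_{i=1}^mg_i^{k+1},d_m\Big\rangle+\sum_{i<j}\langle g_i^{k+1},e_j\rangle. \tag{17}$$
The first sum telescopes:
$$\sum_{i=1}^mg_i^{k+1}=x_0^{k+1}-x_m^{k+1}=\frac{\Delta-(1-q)x_0^{k+1}}{q}.$$
Since $\|\Delta\|=q^ka_{k+1}$ and $\|x_0^{k+1}\|=q^kr_k$, the first term on the right of (17) is at least
$$q^{2k-2}a_{k+1}\big(a_{k+1}-(1-q)r_k\big).$$
For the second term, two applications of the Cauchy–Schwarz inequality and (16) give
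$$\begin{aligned}
\Big|\sum_{i<j}\langle g_i^{k+1},e_j\rangle\Big|
&\le\sum_{i=1}^m\sqrt{m-i}\;\|g_i^{k+1}\|\Big(\sum_{j=1}^m\|e_j\|^2\Big)^{1/2}\\
&\le q^{2k-1}\sqrt{\tfrac{m(m-1)}{2}\,G_{k+1}\,(a_k^2-a_{k+1}^2)}.
\end{aligned}$$
Dividing (17) by $q^{2k-2}$ and using $q\le1$ gives (15). ∎

**Lemma 4.3.** *Let $0<q\le1$ and $\beta\ge0$. Suppose that $c_1\ge\cdots\ge c_n\ge0$, that $G_k,\Phi_k\ge0$, and that*
$$c_{k+1}\le\Phi_k-q^2\Phi_{k+1}+\sqrt{\beta\,G_{k+1}(c_k-c_{k+1})},\qquad1\le k<n. \tag{18}$$
*Then*
$$n(n+1)c_n\le2c_1+2\beta\sum_{k=2}^nG_k+4\big(1+(1-q)n\big)\sum_{k=1}^n\Phi_k. \tag{19}$$

*Proof.* The inequality $2\sqrt{xy}\le x+y$ gives
$$2(k+1)\sqrt{\beta G_{k+1}(c_k-c_{k+1})}\le k(k+1)(c_k-c_{k+1})+\frac{k+1}{k}\,\beta G_{k+1}.$$
Hence, by (18),
$$\begin{aligned}
(k+1)(k+2)c_{k+1}-k(k+1)c_k&=2(k+1)c_{k+1}-k(k+1)(c_k-c_{k+1})\\
&\le2(k+1)(\Phi_k-q^2\Phi_{k+1})+2\beta G_{k+1}.
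\end{aligned}$$
We sum over $1\le k<n$. If $n\ge2$, the coefficient of $\Phi_1$ is 4 and that of $\Phi_n$ is negative. For $1<k<n$, the coefficient of $\Phi_k$ is $2+2k(1-q^2)\le2+4n(1-q)$. This proves (19), which is trivial for $n=1$. ∎

*Proof of Theorem 4.1.* By (11), the sequence $r_k$ is nonincreasing. This is (12).

To prove (14), consider any normalized run with factor 1. By Lemma 4.2, condition (18) holds with $c_k=a_k^2$ and $\beta=m(m-1)/2$. Moreover, $c_1=\|\sum_ig_i^1\|^2\le mG_1$. Since $m\ge2$, inequality (19) gives
$$n(n+1)a_n^2\le m^2\sum_{k=1}^n(G_k+2\Phi_k). \tag{20}$$
Now apply Lemma 3.1 with all $\sigma_i=0$. By (11), the sum in (20) is at most $R^2-\|u^n-u^*\|^2$, and (14) follows.

Restarting (14) at $u^j$ with $j=\lfloor k/2\rfloor$, we obtain
$$\frac{k^2}{4}\|u^k-u^{k-1}\|^2\le m^2\big(\|u^j-u^*\|^2-\|u^k-u^*\|^2\big).$$
The right side tends to zero because the nonincreasing sequence $\|u^k-u^*\|$ converges. This proves the last assertion.

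To prove (13), we use the run of Lemma 3.1 with the given $\sigma_i$. We may assume that $R>0$. Let $\eta=(1-q)R$, and suppose that (13) fails at $k=n$, that is, $a_n>\eta+2mR/n$. Then $a_k>\eta$ for all $k\le n$. Define $c_k=a_k(a_k-\eta)$. For $k<n$,
$$c_k-c_{k+1}=(a_k-a_{k+1})(a_k+a_{k+1}-\eta)\ge\tfrac12(a_k^2-a_{k+1}^2)\ge0.$$
Since $r_k\le R$, inequality (15) implies (18) with $\beta=m(m-1)$.

By (12), $c_1\le a_1^2\le4R^2$. By (11), $\sum_k(G_k+2\Phi_k)\le R^2$. Therefore (19) gives
$$\begin{aligned}
n^2c_n&\le8R^2+\max\{2m(m-1),\ 2+2(1-q)n\}\,R^2\\
&\le\big(4m^2+2(1-q)n\big)R^2,
\end{aligned}$$
where we used $2\le2m(m-1)$ and $8+2m(m-1)\le4m^2$. On the other hand, the assumption on $a_n$ gives
$$n^2c_n>(n\eta+2mR)\,2mR=\big(4m^2+2m(1-q)n\big)R^2.$$
This contradiction proves (13). ∎

*Remark.* If $H$ is convex with a $2\alpha$-Lipschitz gradient, then $u\mapsto u-\nabla H(u)/(2\alpha)$ is nonexpansive and is the gradient of a convex function. By Moreau's characterization [25], it is a proximal map. Hence (14) remains valid when some steps in (6) are replaced by such gradient steps, provided that the modified iteration has the fixed point $u^*$.

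We next replace strong convexity by an error bound.

**Corollary 4.4.** *Suppose that $\mathcal F\ne\emptyset$ and that, for some $\kappa\ge1$,*
$$\operatorname{dist}(u^j,\mathcal F)\le\kappa\,\|u^{j+1}-u^j\|\qquad\text{for all }j\ge0. \tag{21}$$
*Then $u^k$ converges in norm to some $u^\infty\in\mathcal F$, and*
$$\|u^k-u^\infty\|\le2\exp\Big(1-\frac{k}{e\,m\kappa}\Big)\operatorname{dist}(u^0,\mathcal F). \tag{22}$$

*Proof.* Let $n=\lfloor em\kappa\rfloor$. By (21) and by (14) restarted at $u^j$,
$$\operatorname{dist}(u^{j+n},\mathcal F)\le\kappa\|u^{j+n+1}-u^{j+n}\|\le\frac{m\kappa}{n+1}\operatorname{dist}(u^j,\mathcal F)\le e^{-1}\operatorname{dist}(u^j,\mathcal F).$$
The distance to $\mathcal F$ is nonincreasing by (12). Hence $\operatorname{dist}(u^k,\mathcal F)\le e^{-\lfloor k/n\rfloor}\operatorname{dist}(u^0,\mathcal F)$.

Again by (12), $\|u^l-u^k\|\le2\operatorname{dist}(u^k,\mathcal F)$ for $l\ge k$. The iterates therefore converge to a point of the closed set $\mathcal F$. Letting $l\to\infty$ gives (22). ∎

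If $q<1$, then (12) implies (21) with $\kappa=1/(1-q)$. In the setting of (3), this is $\kappa=1+2\alpha/\sigma$. Thus Corollary 4.4 retains the linear dependence on $\alpha/\sigma$ in the iteration count implied by (3), and it does so under the weaker hypothesis (21). The averaged-operator argument of section 2 gives quadratic dependence.

Inequality (20) makes no reference to a fixed point. This allows us to replace the cycle by an approximate one.

**Theorem 4.5.** *Suppose that $p_i\in\partial J_i(z_i)$ for $1\le i\le m$ and that $p_1+\cdots+p_m=0$. For any $c\in\mathcal H$, define*
$$s_i=\frac{p_1+\cdots+p_i}{2\alpha},\qquad\delta^2=\sum_{i=1}^m\|z_i+s_i-c\|^2,\qquad\rho_k^2=\|u^0-c\|^2+2k\delta^2.$$
*Then, whether or not $\mathcal F$ is empty, for each $k\ge1$ we have*
$$\|u^k-c\|\le\rho_k\quad\text{and}\quad\|u^k-u^{k-1}\|\le\frac{\sqrt2\,m\,\rho_k}{\sqrt{k(k+1)}}. \tag{23}$$

*Proof.* Let $s_0=0$, and note that $s_m=0$. Define $x_i^k=v_i^k+s_i-c$ and $b_i=z_i+s_i-c$, and let
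$$\psi_i(x)=\frac{1}{2\alpha}\big(J_i(z_i+x-b_i)-J_i(z_i)-\langle p_i,x-b_i\rangle\big).$$
Then $\psi_i\ge0$ and $\psi_i(b_i)=0$. By (7),
$$g_i^k=v_{i-1}^k-v_i^k-\frac{p_i}{2\alpha}\in\partial\psi_i(x_i^k).$$
This is a normalized run with factor 1, and $x_0^{k+1}=u^k-c$.

The subgradient inequality gives $\langle g_i^k,x_i^k-b_i\rangle\ge\psi_i(x_i^k)$. Hence
$$\begin{aligned}
\|x_{i-1}^k\|^2-\|x_i^k\|^2&\ge\|g_i^k\|^2+2\psi_i(x_i^k)+2\langle g_i^k,b_i\rangle\\
&\ge\tfrac12\|g_i^k\|^2+\psi_i(x_i^k)-2\|b_i\|^2.
\end{aligned}$$
Summing over $i$ and over the first $k$ iterations, we obtain
$$\|u^k-c\|^2+\frac12\sum_{j=1}^k(G_j+2\Phi_j)\le\rho_k^2.$$
This and (20) give (23). ∎

**Corollary 4.6.** *Let each $J_i$ be the indicator function of a nonempty closed convex set $C_i$. Then for $k\ge1$,*
$$\|u^k-u^{k-1}\|\le2m\Big(\frac{1}{k+1}\sum_{i=1}^m\operatorname{dist}(u^0,C_i)^2\Big)^{1/2}.$$
*If the sets have a common point $u^*$, then also*
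$$\max_i\ \operatorname{dist}(u^k,C_i)^2\le\frac{2m^2}{k+1}\,\|u^0-u^*\|^2.$$

*Proof.* For the first bound, apply Theorem 4.5 with $c=u^0$, with $p_i=0$, and with $z_i$ the projection of $u^0$ onto $C_i$.

For the second bound, apply Lemma 3.1 with all $\sigma_i=0$ and $v_i^*=u^*$. Then $g_i^k=v_{i-1}^k-v_i^k$. With $R=\|u^0-u^*\|$, inequalities (11) and (14) give
$$\operatorname{dist}(u^k,C_i)^2\le\|u^k-v_i^{k+1}\|^2\le mG_{k+1}\le m(r_k^2-r_{k+1}^2)\le2mR\,a_{k+1}\le\frac{2m^2R^2}{k+1}.\qquad∎$$

Finally, we return to problem (2).

**Corollary 4.7.** *Suppose that $J_1,\dots,J_{m-1}$ are finite and $L$-Lipschitz and that $\bar u$ minimizes $F$. Then for $k\ge1$,*
$$F(u^k)-F(\bar u)\le\frac{3m\alpha\|u^0-\bar u\|^2}{k}+\frac{m^4L^2}{\alpha}. \tag{24}$$
*If, in addition, the sublevel sets of $F$ are bounded, then $\mathcal F\ne\emptyset$.*

*Proof.* We begin with a standard estimate for incremental methods (cf. [9]). By (7),
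$$J_i(v_i^k)-J_i(\bar u)\le\alpha\big(\|v_{i-1}^k-\bar u\|^2-\|v_i^k-\bar u\|^2-\|v_{i-1}^k-v_i^k\|^2\big).$$
The Lipschitz condition and $\sum_{j<m}j^2\le m^3/3$ give
$$\sum_{i<m}\big(J_i(u^k)-J_i(v_i^k)\big)\le L\sum_{j=1}^m(j-1)\|v_{j-1}^k-v_j^k\|\le\alpha\sum_{j=1}^m\|v_{j-1}^k-v_j^k\|^2+\frac{m^3L^2}{12\alpha}.$$
Adding these inequalities yields
$$F(u^k)-F(\bar u)\le\alpha\big(\|u^{k-1}-\bar u\|^2-\|u^k-\bar u\|^2\big)+\frac{m^3L^2}{12\alpha}. \tag{25}$$

By the subdifferential sum rule, there exist $p_i\in\partial J_i(\bar u)$ with sum zero, and $\|p_i\|\le L$ for $i<m$. We apply Theorem 4.5 with $z_i=c=\bar u$, so that $\delta^2\le m^3L^2/(12\alpha^2)$. By (23), the first term on the right of (25) is at most
$$2\alpha\rho_k\|u^k-u^{k-1}\|\le\frac{3m\alpha\rho_k^2}{k}\le\frac{3m\alpha\|u^0-\bar u\|^2}{k}+\frac{m^4L^2}{2\alpha}.$$
This proves (24).

By (25), either $\|u^k-\bar u\|\le\|u^{k-1}-\bar u\|$ or $u^k$ lies in the sublevel set $\{F\le F(\bar u)+m^3L^2/(12\alpha)\}$. If this set is bounded, then so are the iterates. A nonexpansive self-map of a Hilbert space with a bounded orbit has a fixed point [13]. ∎

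*Remark.* Problem (1) with $\mu>0$ satisfies all hypotheses of Corollary 4.7 when the data term is taken last. Hence Theorem 4.1 applies for every $A$ and $f$, and $\|u^k-u^{k-1}\|\le3\|u^0-u^*\|/k$ for each $u^*\in\mathcal F$. For a run of prescribed length $k$, taking $\alpha$ proportional to $\sqrt k$ in (24) gives an objective error $O(k^{-1/2})$ at the last iterate, with no logarithmic factor. We do not claim that the powers of $m$ in (24) are optimal.

## 5. Worst-case examples.

By (12), $\|u^k-u^{k-1}\|\le(1+q)q^{k-1}R$. Together with (13), this gives
$$\|u^k-u^{k-1}\|\le2\big(1-q+\min\{1,m/k\}\big)q^{k-1}R.$$
We now show that only the constant can be improved. The example consists of complex lines in $\mathbb C^2$. The curve traced by the number $z$ below appears in the study of numerical ranges in [27].

**Theorem 5.1.** *Let $m\ge2$, $k\ge1$, $\alpha>0$, and $\sigma_1,\dots,\sigma_m\ge0$ be given. There exist functions $J_i$ on $\mathbb C^2$ satisfying the assumptions of section 3.1 with these moduli, and a point $u^0\ne0$, such that $\mathcal F=\{0\}$ and*
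$$\|u^k-u^{k-1}\|\ge\frac1{40}\big(1-q+\min\{1,m/k\}\big)q^{k-1}\|u^0\|. \tag{26}$$

*Proof.* For $0<\tau\le1/10$, set
$$\omega=e^{2\pi\mathrm i/m},\qquad s=\frac{\tau}{2m\sin(\pi/m)},\qquad\zeta=1-s+s\omega,\qquad z=\zeta^m.$$
Since $m\sin(\pi/m)\ge2$, we have $0<s<1$. The unit vectors $y_j=(\sqrt{1-s},\ \omega^{-j}\sqrt s)$ satisfy $y_m=y_0$ and $y_j^{\mathsf T}y_{j-1}=\zeta$.

Let $J_j$ be $\frac{\sigma_j}{2}\|\cdot\|^2$ plus the indicator function of the line $\mathbb Cy_j$. Step $j$ of (6) is then multiplication by the matrix $\frac{2\alpha}{2\alpha+\sigma_j}\,y_jy_j^{\mathsf T}$. One full iteration maps $\mathbb C^2$ into $\mathbb Cy_0$ and acts on this line as multiplication by $qz$. Since $|z|<1$, we have $\mathcal F=\{0\}$. Taking $u^0=y_0$ gives
$$\|u^k-u^{k-1}\|=|1-qz|\,|z|^{k-1}q^{k-1}.$$

We estimate the first two factors. Since $|\zeta-1|=\tau/m$, the binomial theorem gives $|1-z|\ge\tau-(e^\tau-1-\tau)\ge\tau-\tau^2$. Also,
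$$|\zeta|^2=1-4s(1-s)\sin^2(\pi/m)\ge1-2\pi\tau/m^2.$$
By Bernoulli's inequality, it follows that
$$|1-z|\ge0.9\,\tau\quad\text{and}\quad|z|^{2j}\ge1-2\pi\tau j/m\qquad(j\ge0). \tag{27}$$

Let $\nu=\min\{1,m/k\}$ and choose $\tau=\nu/10$. Then (27) gives $|z|^{k-1}\ge(1-\pi/5)^{1/2}\ge0.6$. Since $|z|\le1$, we have $1-q\le|1-qz|$, and therefore
$$0.09\,\nu\le|1-z|\le|1-qz|+(1-q)\le2|1-qz|.$$
Thus $1-q+\nu\le24\,|1-qz|$, and (26) follows. ∎

*Remark.* The same example shows that the order of the exponent in (22) is optimal. Take all $\sigma_i=0$. Given $\kappa\ge12$, let $\tau=10/(9\kappa)$. By (27), the error bound (21) holds and $|z|^2\ge1-7/(m\kappa)$. Hence
$$\|u^k\|\ge\Big(1-\frac{7}{m\kappa}\Big)^{k/2}\|u^0\|.$$
Letting $\kappa\to\infty$ also shows that, when $q=1$, no rate for $\|u^k-u^*\|/\|u^0-u^*\|$ holds uniformly over all problems.

## 6. Conclusions.

The convergence theorem of [15] was extended to any number of convex terms and supplemented by a residual estimate that remains informative as strong convexity vanishes. For exact cyclic proximal steps with fixed $\alpha$, and assuming a fixed point exists, the worst-case residual relative to the initial error has order
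$$\big(1-q+\min\{1,m/k\}\big)q^{k-1}.$$
Thus, for fixed $m$, the $1/k$ rate known for two terms and for linear subspaces holds for arbitrary closed convex functions. Under an error bound, the iteration count depends linearly on the error bound constant. The exact worst-case constants and the effect of inexact subproblem solutions are not determined here.
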